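# Joint Inference with Two-Way Clustering: A Sharp Lower Bound on Variance Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

With two-way clustering, a test of one restriction can be protected by using the largest of three standard errors. We determine what protection costs for a Wald test of $q$ restrictions. The setting is the mean vector of a separately exchangeable array with four moments, tested with a $\chi^2_q$ critical value at a fixed level below one half. The asymptotics are pointwise, and both numbers of clusters diverge before $q$ does. Take any variance matrix estimator that is consistent for contrasts with row or column effects. If its Wald test is valid, it must overstate the variance of some contrast, under some distribution, by a factor of at least $(1-o(1))q$. If the largest such factor is $o(\sqrt q)$, the worst-case size tends to one. The bound is attained by adding the intersection term, with weight about $q$, instead of subtracting it. After a suitable shift of the point estimate, a weight that does not depend on $q$ suffices. We also show that the worst-case size of the minimum Wald test of MacKinnon, Nielsen, and Webb tends to one with $q$, and we give a $2\times2$ factorial regression in which the two-term test rejects three true restrictions with probability tending to one.

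## 1 Introduction

The two-way cluster-robust variance estimator (CRVE) of Cameron, Gelbach, and Miller (2011) and Thompson (2011) adds two one-way estimators and subtracts a third, which is clustered by intersection. The result need not be positive definite. One remedy is to omit the subtraction (Davezies, D'Haultfœuille, and Guyonvarch, 2018), which is generally regarded as conservative. MacKinnon, Nielsen, and Webb (2024), henceforth MNW, propose another. They compute the three-term and the two one-way Wald statistics and use the smallest positive one, preferably with variances estimated by the cluster jackknife. For a single restriction, this is their "max-se" procedure. They define it for any number of restrictions, but their consistency theorem for it concerns scalar contrasts.

The scalar case is now well studied. Menzel (2021) shows that the limit distribution of a sample mean can be non-Gaussian and cannot be estimated uniformly. Hounyo, Lin, Song, and Wang (2026) give lower bounds on the length of uniformly exact scalar intervals. The closest work to ours is Davezies, D'Haultfœuille, and Guyonvarch (2025). They show that the max-se test is asymptotically exact in Gaussian regimes and conservative in non-Gaussian ones, and they point out difficulties with multiple testing and with nonlinear estimators. The warning that scalar guarantees need not extend to several hypotheses is therefore theirs. Our question is whether a better variance matrix estimator could repair the joint test, and at what cost. We know of no earlier lower bound that covers all such estimators.

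In Section 2, we describe the model and define the inflation factor of a variance estimator. Section 3 contains two examples. In the first, a factorial regression with a multiplicative outcome, the two-term Wald statistic for three true restrictions is at least as large as the squared $t$-statistic for the intercept, and so it diverges. In the second, the rejection probability of the minimum Wald test approaches one as $q$ grows.

Section 4 contains the main results, which are for the mean of an exchangeable array at a fixed level $\alpha<1/2$. Among estimators that yield a valid Wald test and are consistent for contrasts with row or column effects, the smallest possible inflation factor is $(1+o(1))q$. The lower bound applies to every such function of the data, whether it is based on the jackknife, the bootstrap, or anything else. We then show that the bound arises because the confidence ellipsoid is centered at the OLS estimate. Section 5 concludes, and the proofs are in the appendices.

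## 2 Joint Tests with Clustering in Two Dimensions

Except in Section 3.1, we study the regression model of MNW with $\mathbf X_{gh}=\mathbf I_q$ in every intersection:

$$
y_{gh}=\beta+u_{gh}\in\mathbb R^q,\qquad g=1,\dots,G,\quad h=1,\dots,H. \tag{1}
$$

A lower bound for this design applies to every class of designs that contains it.

**Assumption 1.** $u_{gh}=f(\xi_g,\eta_h,\varepsilon_{gh})$, where $\{\xi_g\}$, $\{\eta_h\}$, and $\{\varepsilon_{gh}\}$ are independent families of i.i.d. random vectors. Neither $f$ nor the distributions depend on $(G,H)$. Moreover, $\mathrm E\,u_{gh}=0$, $\mathrm E\|u_{gh}\|^4<\infty$, and $\operatorname{Var}(u_{gh})$ is positive definite.

A DGP is a value of $\beta$ together with a distribution that satisfies Assumption 1. Limits are taken as $G,H\to\infty$, with no restriction on $G/H$.

Let $\hat\beta$ be the sample mean and $\hat u_{gh}$ the residuals, with row and column means $\bar u_{g\cdot}$ and $\bar u_{\cdot h}$. The three cluster-jackknife matrices are

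$$
\hat V_G=\frac{\sum_g\bar u_{g\cdot}\bar u_{g\cdot}^\top}{G(G-1)},\qquad
\hat V_H=\frac{\sum_h\bar u_{\cdot h}\bar u_{\cdot h}^\top}{H(H-1)},\qquad
\hat V_I=\frac{\sum_{g,h}\hat u_{gh}\hat u_{gh}^\top}{GH(GH-1)}.
$$

The conventional CV$_1$ matrices differ from these by a common factor that tends to one, so our results cover both types. Define

$$
\hat V(c)=\hat V_G+\hat V_H+c\,\hat V_I. \tag{2}
$$

Then $\hat V(-1)$ is the three-term estimator and $\hat V(0)$ is the two-term estimator.

For a matrix $\hat V$, the Wald statistic at the true value is $W(\hat V)=(\hat\beta-\beta)^\top\hat V^{-1}(\hat\beta-\beta)$, which we set to $+\infty$ if $\hat V$ is singular. It is compared with $t$, the $1-\alpha$ quantile of $\chi^2_q$. Throughout, $\alpha\in(0,1/2)$ is fixed. The statistic proposed by MNW is

$$
W_{\min}=\min\{\operatorname{pos}(W_3),W_G,W_H\},
$$

where $W_3$, $W_G$, and $W_H$ use $\hat V(-1)$, $\hat V_G$, and $\hat V_H$, and $\operatorname{pos}$ replaces a non-positive value by $+\infty$.

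A contrast $a\ne0$ is *degenerate* if $\mathrm E(a^\top u_{gh}\mid\xi_g)=\mathrm E(a^\top u_{gh}\mid\eta_h)=0$ almost surely. Its estimate then has variance of order $1/(GH)$. Every other contrast has variance of order at least $1/\max\{G,H\}$. The investigator does not know which contrasts are degenerate.

By a *variance estimator* we mean any positive semidefinite matrix $\hat V$ computed from the data without using the hypothesized value of $\beta$. We call it *first-order consistent* if $a^\top\hat Va/\operatorname{Var}(a^\top\hat\beta)\to1$ in probability for every DGP and every non-degenerate $a$. Its worst-case size and its inflation factor are

$$
\operatorname{size}(\hat V)=\sup_{\rm DGP}\ \limsup_{G,H\to\infty}\Pr\{W(\hat V)>t\},\qquad
\operatorname{infl}(\hat V)=\sup_{{\rm DGP},\,a\ne0}\ \limsup_{G,H\to\infty}\frac{\mathrm E(a^\top\hat Va)}{\operatorname{Var}(a^\top\hat\beta)}.
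$$

The supremum is outside the limit. Thus $\operatorname{size}(\hat V)\le\alpha$ demands only pointwise validity, which makes a lower bound stronger. The two-term estimator is first-order consistent and has inflation factor 2. When $q=1$, the max-se variance never exceeds the two-term one, so its inflation factor is at most 2.

## 3 Two Examples

Both examples mix degenerate and non-degenerate contrasts. Assumption 2(c) of MNW excludes such mixtures, so neither example contradicts their Theorem 1.

### 3.1 A Factorial Regression

Suppose there is one observation per intersection, and $G,H\ge4$ are even. The regressor $x_g=\pm1$ splits the rows into equal halves, and $x_h^*=\pm1$ does the same for the columns. We estimate

$$
y_{gh}=\beta_0+\beta_1x_h^*+\beta_2x_g+\beta_3x_gx_h^*+u_{gh}. \tag{3}
$$

The outcome is $y_{gh}=F_gL_h$, where $\{F_g\}$ and $\{L_h\}$ are independent i.i.d. sequences with densities, mean one, and finite variances. The regression is correctly specified, with $\beta_0=1$ and all three slopes equal to zero.

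**Proposition 1.** *Let $\hat V$ be the two-term CRVE for (3), either conventional or jackknife, and let $\hat V_{00}$ be its element for the intercept. Almost surely, the Wald statistic for $\beta_1=\beta_2=\beta_3=0$ is at least $\hat\beta_0^2/\hat V_{00}$. It therefore diverges in probability, and the test rejects with probability tending to one for every fixed critical value.*

Regression (3) is the standard one for two-sided experiments. Tian, Liu, Shi, and Ding (2026) justify joint inference for it when the first-order covariance matrix is non-degenerate. Proposition 1 shows what can happen without such a condition. The divergence resembles that found by Dufour, Renault, and Zinde-Walsh (2013) for locally singular nonlinear restrictions. Here the restrictions are linear, and the singularity comes from the DGP.

### 3.2 A Least Favorable Design

Return to (1). Let $G=H=n$ and $r=q-1$. Let $\xi_g$ and $\eta_h$ be $\mathrm N(\mu,\mathbf I_r)$, let $\varepsilon_{gh}$ be $\mathrm N(0,1)$, and set

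$$
y_{gh}=\begin{pmatrix}(\xi_g+\eta_h)/\sqrt2\\[2pt] \xi_g^\top\eta_h/\sqrt r+\sigma\varepsilon_{gh}\end{pmatrix},\qquad
\beta=\begin{pmatrix}\beta_1\\ \beta_2\end{pmatrix}=\begin{pmatrix}\sqrt2\,\mu\\[2pt] \|\mu\|^2/\sqrt r\end{pmatrix}. \tag{4}
$$

Assumption 1 holds. Up to scale, the only degenerate contrast is $a_\mu=(-\sqrt{2/r}\,\mu^\top,1)^\top$, for which $\operatorname{Var}(a_\mu^\top\hat\beta)=(1+\sigma^2)/n^2$.

**Proposition 2.** *For $q\ge2$, consider the DGPs (4) with $\mu=0$ and $\sigma>0$. Then*

$$
\liminf_{\sigma\downarrow0}\ \liminf_{n\to\infty}\ \Pr(W_{\min}>t)\ \ge\ \Pr(\chi^2_r>t/2)\,\Pr(\chi^2_r>r/2).
$$

*The right-hand side tends to one as $q\to\infty$.*

At the 5% level, this bound exceeds 0.17 for $q=5$, 0.40 for $q=11$, and 0.67 for $q=21$.

The source of the failure is visible in an exact identity. Let $\sigma=0$, and define

$$
U=\sqrt n(\hat\beta_1-\beta_1),\qquad \rho=\|U\|^2,\qquad \nu=n\|\bar\xi-\bar\eta\|^2/2.
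$$

The variables $\rho$ and $\nu$ are independent $\chi^2_r$. Since $\bar\xi^\top\bar\eta=\|\hat\beta_1\|^2/2-\nu/(2n)$,

$$
n(\hat\beta_2-\beta_2)=\sqrt{n/r}\;\hat\beta_1^\top U-\frac{\rho+\nu}{2\sqrt r}. \tag{5}
$$

A Wald statistic adjusts $\hat\beta_2-\beta_2$ by its estimated regression on $\hat\beta_1-\beta_1$. With the usual CRVEs, this removes the first term in (5). What remains is close to $-\sqrt r$ when $r$ is large, although the degenerate contrast has standard deviation one on this scale. A better estimate of the regression coefficient would require knowing $a_\mu$, and hence $\mu$, more precisely than the data allow.

## 4 The Cost of a Valid Wald Test

### 4.1 A Lower Bound for All Variance Estimators

**Theorem 1.** *For each $q$, let $\hat V_q$ be a first-order consistent variance estimator in model (1) under Assumption 1.*

*(i) If $\operatorname{infl}(\hat V_q)=o(\sqrt q)$, then $\operatorname{size}(\hat V_q)\to1$ as $q\to\infty$.*

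*(ii) For every $\lambda\in(0,1)$, there is a $q_0(\alpha,\lambda)$ such that, for $q\ge q_0$, $\operatorname{infl}(\hat V_q)\le\lambda q$ implies $\operatorname{size}(\hat V_q)>\alpha$.*

The proof is in Appendix B. It uses only the DGPs (4) with $\sigma=0$, and it assumes no invariance or smoothness of the estimator. It also uses only truncated expectations of $a_\mu^\top\hat Va_\mu$, so the bound is not driven by rare, very large estimates.

### 4.2 Attaining the Bound

**Theorem 2.** *Consider model (1) under Assumption 1, and let $c>0$. The estimator $\hat V(c)$ is first-order consistent and has inflation factor $2+c$. If no contrast is degenerate, its Wald statistic converges in distribution to $\chi^2_q$. In addition:*

*(i) For any $q$, choose $\ell\in(0,t)$ such that $\Pr(\chi^2_{q-1}>t-\ell)<\alpha$, where $\chi_0^2=0$. Then $\operatorname{size}(\hat V(c))\le\alpha$ whenever*

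$$
c\ \ge\ \frac{q}{\ell\,\{\alpha-\Pr(\chi^2_{q-1}>t-\ell)\}}.
$$

*(ii) For every $\lambda>1$, $\operatorname{size}(\hat V(\lambda q))\le\alpha$ for all sufficiently large $q$.*

The proof is in Appendix C. Part (i) is crude, but it gives a valid test for every $q$. Part (ii) matches Theorem 1(ii), and together they give our main conclusion.

**Corollary 1.** *Let $\kappa^*(q)$ be the infimum of $\operatorname{infl}(\hat V)$ over first-order consistent variance estimators with $\operatorname{size}(\hat V)\le\alpha$. Then $\kappa^*(q)<\infty$ for every $q$, and*

$$
\lim_{q\to\infty}\kappa^*(q)/q=1 .
$$

Thus any valid, first-order consistent estimator must sometimes report a variance that is about $q$ times too large. By this criterion, no estimator improves asymptotically on the simple family (2).

Theorem 2 also applies to score tests of $\beta=\beta_0$ in a regression with general regressors. One replaces $y_{gh}$ by the restricted score $\mathbf X_{gh}^\top(y_{gh}-\mathbf X_{gh}\beta_0)$ and tests whether its mean is zero, provided that this array satisfies Assumption 1. We make no claim about Wald tests based on unrestricted residuals with general regressors.

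### 4.3 Moving the Center

The last term in (5) acts as a bias, which suggests changing the point estimate instead of the variance. Define

$$
\tilde\beta=\hat\beta+\frac{2}{(GH)^2}\sum_{g,h}\hat u_{gh}\;\bar u_{g\cdot}^\top\,\hat V(c_{GH})^{-1}\,\bar u_{\cdot h},\qquad c_{GH}=\min\{G,H\}^{1/2}. \tag{6}
$$

**Theorem 3.** *Consider model (1) under Assumption 1. There is a constant $c(\alpha)<\infty$, which does not depend on $q$, such that for every $q$, every DGP, and every $c\ge c(\alpha)$,*

$$
\limsup_{G,H\to\infty}\ \Pr\big\{(\tilde\beta-\beta)^\top\hat V(c)^{-1}(\tilde\beta-\beta)>t\big\}\le\alpha .
$$

*If no contrast is degenerate, the limit equals $\alpha$.*

The proof is in Appendix C. Recentering therefore reduces the required inflation from order $q$ to a constant. The correction in (6) offsets dependence between estimated moments and their estimated covariance matrix. In this respect it is related to the GMM bias studied by Altonji and Segal (1996) and Newey and Smith (2004).

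## 5 Conclusions

For one restriction, a two-way clustered test can be made valid by inflating the variance by a factor of at most two. For $q$ restrictions on the mean of an exchangeable array, a first-order consistent estimator needs a factor of $(1+o(1))q$, and that factor suffices. The minimum Wald test and the two-term test both have worst-case size tending to one with $q$.

The lower bound concerns ellipsoids centered at the OLS estimate. It does not apply to Bonferroni procedures or, as Theorem 3 shows, to recentered ellipsoids. Our upper bounds establish what is attainable, but they are pointwise rather than uniform, and the tests can be very conservative when some contrasts are degenerate. We have not determined $\kappa^*(q)$ for small $q$ or the best value of $c(\alpha)$.

## Appendix A: Proofs of Propositions 1 and 2

### Proof of Proposition 1

Let $\hat\gamma$ be the OLS coefficients from regressing $F_g$ on $(1,x_g)$, and let $\hat\delta$ be those from regressing $L_h$ on $(1,x_h^*)$. Both the outcome and the regressor matrix in (3) are Kronecker products, so $\hat\beta=\hat\gamma\otimes\hat\delta$. Omitting row $g$ changes the estimate by $(\hat\gamma^{(g)}-\hat\gamma)\otimes\hat\delta$. The conventional row contribution is

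$$
(\mathbf X^\top\mathbf X)^{-1}\mathbf X_g^\top\hat u_g=G^{-1}(F_g-\hat F_g)\,(1,x_g)^\top\otimes\hat\delta,
$$

where $\hat F_g$ is the fitted value from the first regression. The columns are analogous. For either type of CRVE, therefore,

$$
\hat V=\Gamma_1\otimes\hat\delta\hat\delta^\top+\hat\gamma\hat\gamma^\top\otimes\Gamma_2,
$$

with $\Gamma_1=O_P(1/G)$ and $\Gamma_2=O_P(1/H)$.

Let $v=(\hat\gamma_1,-\hat\gamma_0)^\top\otimes(\hat\delta_1,-\hat\delta_0)^\top$. Then $\hat Vv=0$ and $v^\top\hat\beta=0$. Split $v$ into its intercept element $v_0=\hat\gamma_1\hat\delta_1$, which is almost surely nonzero, and its slope part $v_S$. It follows that

$$
v_S^\top\hat\beta_S=-v_0\hat\beta_0,\qquad v_S^\top\hat V_{SS}v_S=v_0^2\hat V_{00}.
$$

By the Cauchy–Schwarz inequality, $\hat\beta_S^\top\hat V_{SS}^{-1}\hat\beta_S\ge\hat\beta_0^2/\hat V_{00}$. Finally, $\hat\beta_0\to1$ in probability and $\hat V_{00}=O_P(1/G+1/H)$. ∎

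### Proof of Proposition 2

Let $z=\sqrt n\,\bar\xi$, $w=\sqrt n\,\bar\eta$, and $e=n\bar\varepsilon$, which are independent standard normal. Then $U=(z+w)/\sqrt2$, $z^\top w=(\rho-\nu)/2$, and $\|z\|^2+\|w\|^2=\rho+\nu$. With $D=\operatorname{diag}(\sqrt n\,\mathbf I_r,n)$, the law of large numbers gives

$$
D\hat V_GD=\begin{pmatrix}\mathbf I_r/2&w/\sqrt{2r}\\ w^\top/\sqrt{2r}&\|w\|^2/r+\sigma^2\end{pmatrix}+o_P(1),\qquad
D\hat V_ID=\begin{pmatrix}0&0\\0&1+\sigma^2\end{pmatrix}+o_P(1).
$$

The expression for $\hat V_H$ has $z$ in place of $w$. The statistics $W_G$ and $W_H$ are at least as large as their counterparts for the first $r$ coordinates, which equal $2\rho+o_P(1)$. Partitioned inversion gives

$$
W_3=\rho+\frac{\{\sigma e-(\rho+\nu)/(2\sqrt r)\}^2}{\nu/r-1+\sigma^2}+o_P(1).
$$

As $\sigma\downarrow0$, the leading expression converges almost surely to

$$
W^\circ=\rho+\frac{(\rho+\nu)^2}{4(\nu-r)}.
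$$

By the portmanteau theorem, the iterated upper limit of the acceptance probability is at most $\Pr(2\rho\le t\text{ or }0\le W^\circ\le t)$.

Now use $(\rho+\nu)^2\ge4\rho\nu$. If $\nu>r$, then $W^\circ\ge2\rho$. If $\nu<r$, then $W^\circ\ge0$ requires $4\rho\nu\le4\rho(r-\nu)$, so that $\nu\le r/2$. Acceptance thus requires $\rho\le t/2$ or $\nu\le r/2$. Independence of $\rho$ and $\nu$ gives the bound, which tends to one because $t/r\to1$. ∎

## Appendix B: Proof of Theorem 1

Let $p_r$ denote the $\chi^2_r$ density, let $z_\alpha=\Phi^{-1}(1-\alpha)>0$, and put $\bar p=\Phi'(z_\alpha)/\sqrt{2q}$. We use the local limit theorem, according to which $\sqrt{2r}\,p_r(r+x\sqrt{2r})\to\Phi'(x)$ uniformly in $x$ as $r\to\infty$.

**Lemma B.1.** *As $q\to\infty$,*

*(a) $t=q+z_\alpha\sqrt{2q}+o(\sqrt q)$;*

*(b) $p_{q-1}(x)=(1+o(1))\bar p$ uniformly in $|x-t|\le q^{1/3}$;*

*(c) $\alpha-\Pr(\chi^2_{q-1}>t)=(1+o(1))\bar p$.*

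*Proof.* Parts (a) and (b) follow from the central and local limit theorems. The difference in (c) equals $\mathrm E\int_{t-\chi_1^2}^tp_{q-1}(x)\,dx$. Divide by $\bar p$ and apply dominated convergence, using (b), $\sup_xp_{q-1}(x)=O(\bar p)$, and $\mathrm E\chi^2_1=1$. ∎

Fix $q\ge4$ and a first-order consistent $\hat V$ with inflation factor at most $\kappa\in(0,\infty)$. Use the DGPs (4) with $\sigma=0$, and draw $\mu$ from $\mathrm N(0,\mathbf I_r)$. Probabilities and expectations below are under this mixture. By the reverse Fatou lemma,

$$
\operatorname{size}(\hat V)\ge\limsup_n\Pr\{W(\hat V)>t\}.
$$

Partition $\hat V$ as in (4). When it is nonsingular, define the statistics

$$
s=n^2(\hat V_{22}-\hat V_{21}\hat V_{11}^{-1}\hat V_{12}),\qquad K=\sqrt n\,(\hat V_{11}^{-1}\hat V_{12}-\hat\beta_1/\sqrt r).
$$

Otherwise set $s=0$ and $K=0$. The Schur complement is the minimum of $a^\top\hat Va$ over vectors whose last element is one, so $s\le n^2a_\mu^\top\hat Va_\mu$. Since $\operatorname{Var}(a_\mu^\top\hat\beta)=1/n^2$ for each $\mu$, the reverse Fatou lemma also gives

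$$
\limsup_n\mathrm E\min\{s,L\}\le\kappa\quad\text{for every }L<\infty. \tag{B.1}
$$

Write $U=\sqrt\rho\,\omega$. By (5) and partitioned inversion, for nonsingular $\hat V$,

$$
W(\hat V)=U^\top(n\hat V_{11})^{-1}U+\frac1s\Big(\frac{\rho+\nu}{2\sqrt r}+K^\top U\Big)^2 .
$$

Define

$$
T=\rho\Big\{1+\frac{(J+K^\top\omega)^2}{s}\Big\},\qquad J=\frac{\rho+\nu}{2\sqrt{r\rho}}\ \ge\ \sqrt{\nu/r}, \tag{B.2}
$$

with $T=\infty$ when $s=0$. Then $W(\hat V)\ge T/\max\{1,\lambda_{\max}(n\hat V_{11})\}$.

Every contrast supported on the first $r$ coordinates is non-degenerate. First-order consistency and polarization therefore give $n\hat V_{11}\to\mathbf I_r$ in probability for each $\mu$, and hence under the mixture. With $t'=t+1/q$, we obtain

$$
\operatorname{size}(\hat V)\ge\limsup_n\Pr(T>t'). \tag{B.3}
$$

Conditional on all the $\xi_g$ and $\eta_h$, the usual normal posterior for $\mu$ shows that

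$$
U\sim\mathrm N\Big(\frac{\sqrt n\,\hat\beta_1}{2n+1},\ \frac{2n}{2n+1}\mathbf I_r\Big).
$$

Because $\hat\beta_1=O_P(1)$, the total variation distance between this distribution and $\mathrm N(0,\mathbf I_r)$ tends to zero in expectation. The triple $(\nu,K,s)$ is a function of the conditioning variables. In (B.3) we may therefore take $\rho\sim\chi^2_r$, $\omega$ uniform on the sphere, and $(\nu,K,s)$ to be mutually independent. This leaves the distribution of $(\nu,K,s)$, and thus (B.1), unchanged.

### Proof of part (i)

Fix $\delta\in(0,1/2)$. For $K\ne0$ and $r\ge3$, the variable $K^\top\omega$ has a symmetric unimodal density, which at $x$ is at most $1/(2|x|)$. Hence

$$
\Pr(|J+K^\top\omega|\le\delta J\mid\rho,\nu,K,s)\le\frac{\delta}{1-\delta}\le2\delta .
$$

This also holds for $K=0$. By (B.1), $\limsup_n\Pr(s\ge\kappa/\delta)\le\delta$. Outside these two events and $\{\nu<r/2\}$, (B.2) gives $T\ge\rho\{1+\delta^3/(2\kappa)\}$. Thus

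$$
\operatorname{size}(\hat V)\ge\Pr\Big(\chi^2_r>\frac{t'}{1+\delta^3/(2\kappa)}\Big)-3\delta-\Pr(\chi^2_r<r/2).
$$

If $\kappa=o(\sqrt q)$, the threshold in the first probability lies below $r$ by a diverging multiple of $\sqrt q$. That probability tends to one, and the last one tends to zero. Since $\delta$ is arbitrary, the result follows. ∎

### Proof of part (ii)

Take $\kappa=\lambda q$ and $M=2/\lambda$. Here $o(1)$ refers to $q\to\infty$ and is uniform over $\hat V$ and $n$.

Condition on $(\nu,K,s)$ and on the unordered pair $\{\omega,-\omega\}$. Put $x=|K^\top\omega|$ and

$$
y_\pm=\big(\sqrt{\nu/r}\pm x\big)_+^2\big/s,
$$

with $y_\pm=\infty$ if $s=0$. The two signs of $\omega$ are equally likely, and by (B.2) they give $T\ge\rho(1+y_+)$ and $T\ge\rho(1+y_-)$. Considering $x\le\sqrt{\nu/r}$ and $x>\sqrt{\nu/r}$ separately shows that $y_++y_-\ge2\nu/(rs)$.

By Lemma B.1(b), uniformly in $y\ge0$,

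$$
\Pr\{\rho(1+y)>t'\}\ge\Pr(\rho>t')+(1-o(1))\,\bar p\,\min\{qy,2M\}.
$$

The average of $\min\{qy_+,2M\}$ and $\min\{qy_-,2M\}$ is at least

$$
\min\Big\{\frac{q\nu}{rs},M\Big\}\ \ge\ \min\Big\{\frac qs,M\Big\}-M\Big|\frac\nu r-1\Big| .
$$

The tangent to $s\mapsto q/s$ at $s=\lambda q$ gives

$$
\min\Big\{\frac qs,M\Big\}\ge\frac2\lambda-\frac{\min\{s,2\lambda q\}}{\lambda^2q}.
$$

By (B.1), the lower limit in $n$ of the expectation of the right-hand side is at least $1/\lambda$. Also, $\mathrm E|\nu/r-1|\le\sqrt{2/r}$. Combining these facts with (B.3) and Lemma B.1(b),(c) yields

$$
\operatorname{size}(\hat V)\ge\alpha+\big(1/\lambda-1-o(1)\big)\bar p,
$$

which exceeds $\alpha$ for all large $q$. ∎

## Appendix C: Proofs of Theorems 2 and 3

Both test statistics are invariant to nonsingular linear transformations of $y_{gh}$. We may therefore assume that the degenerate contrasts are exactly those supported on the last $d$ coordinates. Put $r=q-d$, use subscripts 1 and 2 for the two blocks, and normalize $\operatorname{Var}(u_{2,gh})=\mathbf I_d$. A block may be empty.

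The Hoeffding decomposition is

$$
u_{gh}=u^G(\xi_g)+u^H(\eta_h)+u^{GH}(\xi_g,\eta_h)+e_{gh},
$$

with $u_2^G=u_2^H=0$. Define

$$
\Omega=\operatorname{Var}(u_1^G)/G+\operatorname{Var}(u_1^H)/H,\qquad D=\operatorname{diag}(\Omega^{-1/2},\sqrt{GH}\,\mathbf I_d).
$$

Since $\operatorname{Var}(u_1^G)+\operatorname{Var}(u_1^H)$ is positive definite,

$$
\|\Omega^{-1}\|/(GH)=O(1/\min\{G,H\}). \tag{C.1}
$$

The next lemma uses the Gaussian-plus-bilinear expansion of Menzel (2021). What we need beyond that expansion is the form of the adjusted error $R$ and the bounds on its moments.

**Lemma C.1.** *Fix $c>0$. Every sequence $G,H\to\infty$ has a subsequence along which the following holds. The statistics in Theorems 2 and 3 are bounded above by random variables that converge in distribution to $\|U\|^2+\|R\|^2/c$ and $\|U\|^2+\|R-\mathrm ER\|^2/c$, respectively. Here*

$$
U\sim\mathrm N(0,\mathbf I_r),\qquad R=R_0-Q(U),
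$$

*where $R_0$ is independent of $U$ and $Q$ is a homogeneous quadratic map. Each coordinate of $R$ is an $L^2$ limit of polynomials of degree at most two in Gaussian variables, and*

$$
\mathrm E\|R-\mathrm ER\|^2\le d,\qquad \mathrm E\|R\|^2\le q,\qquad \mathrm E\|Q(U)\|^2\le q. \tag{C.2}
$$

*If $d=0$, both statistics converge in distribution to $\chi^2_q$.*

*Proof.* **The estimate.** Choose orthonormal bases $\phi=(\phi_i)$ and $\psi=(\psi_j)$ for the mean-zero square-integrable functions of $\xi$ and $\eta$. Let their first elements span the coordinates of $u_1^G$ and $u_1^H$, so that these elements have fourth moments. Write

$$
\Omega^{-1/2}u_1^G/\sqrt G=A_*\phi,\qquad \Omega^{-1/2}u_1^H/\sqrt H=B_*\psi.
$$

The matrices $A_*$ and $B_*$ depend on $(G,H)$, but their nonzero columns lie in a fixed finite set. They satisfy $A_*A_*^\top+B_*B_*^\top=\mathbf I_r$. Pass to a subsequence along which they converge to $A$ and $B$.

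Expand $u_2^{GH}=\sum_{i,j}\Lambda_{ij}\phi_i\psi_j$ with $\Lambda_{ij}\in\mathbb R^d$, and write $\Lambda(z,w)=\sum_{i,j}\Lambda_{ij}z_iw_j$. Then

$$
\sum_{i,j}\Lambda_{ij}\Lambda_{ij}^\top+\operatorname{Var}(e_{2,gh})=\mathbf I_d. \tag{C.3}
$$

Let $z_*=G^{-1/2}\sum_g\phi(\xi_g)$, $w_*=H^{-1/2}\sum_h\psi(\eta_h)$, and $e_*=(GH)^{-1/2}\sum_{g,h}e_{2,gh}$. By (C.1),

$$
D(\hat\beta-\beta)=\begin{pmatrix}Az_*+Bw_*+o_P(1)\\ \Lambda(z_*,w_*)+e_*\end{pmatrix}.
$$

Any finite set of coordinates of $(z_*,w_*)$ converges to independent standard normals. Conditional on all row and column shocks, $e_*$ is a sum of independent centered terms. Its conditional variance converges in probability to $\operatorname{Var}(e_{2,gh})$, and its fourth-moment Lyapunov sum has expectation $O(1/(GH))$. Thus $e_*$ converges to a normal vector $e$ that is independent of the limits $(z,w)$. The series in $\Lambda$ can be truncated with an $L^2$ error that is uniformly small in $(G,H)$, so all these limits hold jointly.

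**The variance matrices.** Put $v_g=D\bar u_{g\cdot}/\sqrt G$, so that $D\hat V_GD=(G-1)^{-1}\sum_gv_gv_g^\top$. Up to errors whose average squared norm over $g$ is $o_P(1)$,

$$
v_{1,g}=A\phi(\xi_g),\qquad v_{2,g}=H^{-1/2}\sum_hu_{2,gh}. \tag{C.4}
$$

The second expression has expected squared norm $d$. Hence the (1,1) block of $D\hat V_GD$ converges to $AA^\top$, and its (2,2) block is $O_P(1)$. Its (2,1) block is

$$
G^{-1}H^{-1/2}\sum_{g,h}u_{2,gh}\,\phi(\xi_g)^\top A^\top+o_P(1).
$$

Subtract from each summand its conditional mean given $\eta_h$. The resulting terms have finite variance and have mean zero given either $\xi_g$ or $\eta_h$. They are therefore uncorrelated across intersections and contribute $O_P(G^{-1/2})$. The conditional means contribute the linear map $b\mapsto\Lambda(A^\top b,w_*)$.

The same argument applies to $\hat V_H$, with $v_h=D\bar u_{\cdot h}/\sqrt H$. By (C.1) and the law of large numbers, $D\hat V_ID\to\operatorname{diag}(0,\mathbf I_d)$ in probability.

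It follows that $C=D\hat V(c)D$ has $C_{11}\to\mathbf I_r$, while $C_{21}$ is, up to $o_P(1)$, the map

$$
b\mapsto\Lambda(A^\top b,w_*)+\Lambda(z_*,B^\top b).
$$

The Schur complement of $C_{11}$ is $PCP^\top$, where $P=[-C_{21}C_{11}^{-1},\ \mathbf I_d]=O_P(1)$. Since $C\succeq cD\hat V_ID$, this complement is at least $c\,\mathbf I_d+o_P(1)$. Partitioned inversion now gives the first bound in the lemma, with $U=Az+Bw$ and

$$
R=\Lambda(z,w)+e-\Lambda(A^\top U,w)-\Lambda(z,B^\top U).
$$

**Moments.** The vectors $z^\circ=z-A^\top U$ and $w^\circ=w-B^\top U$ are jointly independent of $U$. By bilinearity, $R=R_0-Q(U)$, where

$$
R_0=\Lambda(z^\circ,w^\circ)+e,\qquad Q(U)=\Lambda(A^\top U,B^\top U).
$$

Let $m=\mathrm EQ(U)=\sum_{i,j}\Lambda_{ij}(A^\top B)_{ij}$. By (C.3) and the Cauchy–Schwarz inequality,

$$
\|m\|^2\le\|A^\top B\|_F^2=\operatorname{tr}\{AA^\top(\mathbf I_r-AA^\top)\}\le r/4 .
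$$

Next, write

$$
\Lambda(z,w)+e=R_0+Q(U)+\{\Lambda(z^\circ,B^\top U)+\Lambda(A^\top U,w^\circ)\}.
$$

The term in braces has mean zero given $U$, and also given $(z^\circ,w^\circ,e)$. The three terms on the right are thus uncorrelated. The left-hand side has mean zero and variance $\mathbf I_d$. Hence $\mathrm ER_0=-m$ and $\operatorname{Var}(R_0)+\operatorname{Var}(Q(U))\preceq\mathbf I_d$. In particular, $\mathrm ER=-2m$ and $\|\mathrm ER\|^2\le r$, which proves (C.2).

**Recentering.** By (C.1), the matrix $C^*=D\hat V(c_{GH})D$ has (1,1) block converging to $\mathbf I_r$ and (2,1) block $O_P(1)$. The smallest eigenvalue of its (2,2) block diverges. Therefore $(C^*)^{-1}\to\operatorname{diag}(\mathbf I_r,0)$ in probability. From (6),

$$
D(\tilde\beta-\hat\beta)=\frac2{GH}\sum_{g,h}\frac{D\hat u_{gh}}{\sqrt{GH}}\;v_g^\top(C^*)^{-1}v_h .
$$

The averages of $\|v_g\|^2$ and $\|v_h\|^2$ are $O_P(1)$. By (C.1) and the Cauchy–Schwarz inequality, the first block is $o_P(1)$. By the same inequality and (C.4), the second block equals

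$$
\frac2{GH}\sum_{g,h}u_{2,gh}\,\phi(\xi_g)^\top A^\top B\,\psi(\eta_h)+o_P(1),
$$

which converges in probability to $2m$. Recentering thus leaves $U$ unchanged and replaces $R$ by $R+2m=R-\mathrm ER$.

When $d=0$, only the first block is present, and both statistics converge to $\|U\|^2$. ∎

Let $\rho=\|U\|^2$, and let $R^*$ be either $R$ or $R-\mathrm ER$. By Lemma C.1 and the portmanteau theorem, it suffices to show, for $d\ge1$, that

$$
\pi:=\Pr(\rho+\|R^*\|^2/c\ge t)\le\alpha .
$$

**Lemma C.2.** *For $0<\ell<t$,*

$$
\pi\le\Pr(\rho>t-\ell)+\Pr(\|R^*\|^2\ge c\ell). \tag{C.5}
$$

*If $r\ge2$, then also*

$$
\pi\le\Pr(\rho>t)+\frac{p^*}{c}\Big\{(\mathrm E\|R^*\|^2)^{1/2}+\frac{(|t-r|+\ell)\sqrt q}{r}\Big\}^2+\Pr(\|R^*\|^2\ge c\ell), \tag{C.6}
$$

*where $p^*=\sup_{t-\ell\le x\le t}p_r(x)$.*

*Proof.* Inequality (C.5) is a union bound. For (C.6), write $U=\sqrt\rho\,\omega$ and $\bar R=\mathrm E(R^*\mid\omega,R_0)$. Then $R^*=\bar R-(\rho-r)Q(\omega)$, and $(\bar R,\omega)$ is independent of $\rho$. Moreover,

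$$
\mathrm E\|\bar R\|^2\le\mathrm E\|R^*\|^2,\qquad \mathrm E\|Q(\omega)\|^2=\frac{\mathrm E\|Q(U)\|^2}{r(r+2)}\le\frac q{r^2}.
$$

When $t-\ell<\rho\le t$, we have

$$
\|R^*\|^2\le\Delta:=\{\|\bar R\|+(|t-r|+\ell)\|Q(\omega)\|\}^2 .
$$

The event defining $\pi$ then requires $t-\rho\le\Delta/c$. Because $\Delta$ is independent of $\rho$, this range of $\rho$ contributes at most $p^*\mathrm E\Delta/c$. Minkowski's inequality bounds $\mathrm E\Delta$ as stated. The ranges $\rho>t$ and $\rho\le t-\ell$ give the other two terms. ∎

### Proof of Theorem 2

A non-degenerate contrast $a$ has $a_1\ne0$. By (C.1), the second block of $D^{-1}a$ is negligible relative to the first, and $\operatorname{Var}(a^\top\hat\beta)=(1+o(1))a_1^\top\Omega a_1$. First-order consistency follows from $C_{11}\to\mathbf I_r$ and $C=O_P(1)$.

Let $\tau=\operatorname{Var}\{a^\top(u^{GH}+e_{gh})\}$. Orthogonality of the Hoeffding components gives

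$$
\mathrm E\,a^\top\hat V(0)a=\operatorname{Var}(a^\top\hat\beta)+\frac{\tau}{GH},\qquad
\mathrm E\,a^\top\hat V_Ia=\frac{\operatorname{Var}(a^\top u_{gh})-\operatorname{Var}(a^\top\hat\beta)}{GH-1}.
$$

The ratio that defines the inflation factor therefore tends to 1 for non-degenerate $a$ and equals $2+c$ for degenerate $a$. The $\chi^2_q$ limit for $d=0$ is in Lemma C.1.

**Part (i).** For $d\ge1$, $\rho$ is stochastically no larger than $\chi^2_{q-1}$. By (C.5), (C.2), and Markov's inequality,

$$
\pi\le\Pr(\chi^2_{q-1}>t-\ell)+q/(c\ell)\le\alpha. \tag{C.7}
$$

**Part (ii).** Take $c=\lambda q$ and $\ell=q^{1/3}$. For large $q$, Lemma B.1(a) gives $t-\ell>q$.

A polynomial $X$ of degree at most two in Gaussian variables, or an $L^2$ limit of such polynomials, satisfies $\mathrm EX^4\le81(\mathrm EX^2)^2$ by hypercontractivity (Janson, 1997, Chapter 5). With Minkowski's inequality and (C.2), this yields $\mathrm E\|R\|^4\le81q^2$. Hence

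$$
\Pr(\|R\|^2\ge c\ell)\le81q^{-2/3}=o(\bar p).
$$

If $d\ge q^{2/3}$, Chebyshev's inequality gives $\Pr(\rho>t-\ell)\le2r/d^2\le2q^{-1/3}$. By (C.5), $\pi\to0$ uniformly over these cases.

If $1\le d<q^{2/3}$, the expression in braces in (C.6) is at most $\sqrt q+O(q^{1/6})$. For $x\ge j$,

$$
\frac{p_{j+1}(x)}{p_j(x)}=\sqrt{\frac x2}\,\frac{\Gamma(j/2)}{\Gamma((j+1)/2)}\ge\sqrt{x/j}\ge1,
$$

by log-convexity of the gamma function. Thus $p_r\le p_{q-1}$ on $[t-\ell,t]$, and $p^*\le(1+o(1))\bar p$ by Lemma B.1(b). Inequality (C.6) and Lemma B.1(c) now give

$$
\pi\le\alpha-\big(1-1/\lambda-o(1)\big)\bar p,
$$

uniformly over these cases. This is below $\alpha$ for all large $q$. ∎

### Proof of Theorem 3

The case $d=0$ is covered by Lemma C.1. Let $d\ge1$ and $R^*=R-\mathrm ER$, so that $\mathrm E\|R^*\|^2\le d$. Below, $q_1$ and the positive constants $k_1,k_2,k_3$ depend only on $\alpha$. We first treat $q\ge q_1$, with $q_1$ sufficiently large.

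Suppose that $d\ge\sqrt q$, and use (C.5) with $\ell=d/2$. The last term is at most $2/c$. For the first term, note that $t-\ell-r=(t-q)+d/2$. If $d\ge q^{2/3}$, the first term is at most $8q^{-1/3}$ by Chebyshev's inequality. If $\sqrt q\le d<q^{2/3}$, the central limit theorem bounds it by $1-\Phi(z_\alpha+8^{-1/2})+o(1)$. In both cases it is at most $\alpha-k_1$. Thus $\pi\le\alpha$ for $c\ge2/k_1$.

Suppose instead that $1\le d<\sqrt q$, and use (C.6) with $\ell=\sqrt q$. The expression in braces is at most $\sqrt d+O(1)$, and $p^*=O(q^{-1/2})$. The last term is at most $d/(c\sqrt q)$. Hence

$$
\pi\le\Pr(\rho>t)+\frac{k_2\,d}{c\sqrt q}.
$$

By the Paley–Zygmund inequality, $\Pr(\chi^2_d>d/2)\ge1/12$. By the local limit theorem, $p_r$ is bounded below by a positive multiple of $q^{-1/2}$ on $[t-\sqrt q,t]$. With $\chi^2_d$ independent of $\rho$, it follows that

$$
\alpha-\Pr(\rho>t)=\Pr(t-\chi^2_d<\rho\le t)\ge\frac1{12}\Pr(t-d/2\le\rho\le t)\ge\frac{k_3\,d}{\sqrt q}.
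$$

Thus $\pi\le\alpha$ for $c\ge k_2/k_3$.

For each of the finitely many $q<q_1$, inequality (C.7) also holds for $R-\mathrm ER$ and supplies a finite threshold for $c$. Take $c(\alpha)$ to be the largest of all these thresholds. ∎
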